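# The Sharp Horizon Threshold for Learning Separated Latent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the episodes of a $\delta$-strongly separated latent MDP must be for a near-optimal policy to be learnable from polynomially many of them. For $L$ components, $S$ states and accuracy $\varepsilon$, Chen, Daskalakis, Golowich and Rakhlin showed that a horizon of order $\log(L/\varepsilon)/\delta^2$ is necessary and one of order $\log(LS/\varepsilon\delta)/\delta^2$ is sufficient. We show that the larger expression is the truth whenever $S$ exceeds a polynomial in $\log(L/\varepsilon)/\delta$. In particular, no threshold independent of $S$ exists. We also find the exact constant for large state spaces. For every $\delta\in(0,1)$, as $S$ and then $L$ tend to infinity, the threshold is $(1+o(1))\log S/(2\kappa(\delta))$. Here $\kappa(\delta)=2\delta^2+O(\delta^4)$ is the smallest KL divergence between two distributions at total variation distance at least $\delta$.

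## 1 Introduction

In a latent Markov decision process (LMDP), each episode takes place in one of $L$ MDPs, drawn at random and hidden from the agent. The model describes repeated interaction with members of a population, such as patients or users, whose types are not recorded. Without further assumptions, learning a good policy can take a number of episodes exponential in $L$ (Kwon et al., 2021).

A standard remedy is *$\delta$-strong separation*: at every state-action pair, the transition distributions of any two components differ by at least $\delta$ in total variation. Each step then carries information about the hidden component, so long episodes should be easier to learn from than short ones. Chen, Daskalakis, Golowich and Rakhlin (2024), henceforth CDGR, made this precise. They placed the horizon at which polynomial sample complexity becomes possible between constant multiples of

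$$\frac{\log(L/\varepsilon)}{\delta^2}\qquad\text{and}\qquad\frac{\log(LS/\varepsilon\delta)}{\delta^2}.$$

The first quantity is the time that an agent who knows the model needs to identify the component with error probability $\varepsilon$. It is therefore the natural candidate for the threshold, and one might expect the $\log S$ in the second quantity to be an artifact of the analysis.

**Our contributions.** We show that the $\log S$ term is necessary, and we compute its coefficient.

Our lower bound (Theorem 3.1) rules out any given polynomial sample complexity when

$$H\le(1-\eta)\frac{\log S}{2\kappa(\delta)},$$

for any fixed $\eta>0$. It needs only a constant number of components, accuracy $\varepsilon=1/2$, and at most $S^\eta$ actions. Combined with the bounds of CDGR, it shows that the threshold is $\Theta(\log(LS/\varepsilon\delta)/\delta^2)$ in the range of Theorem 3.2. Thus learning can require arbitrarily longer episodes than identifying the component does.

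Our upper bound (Theorem 4.2) matches the constant $1/(2\kappa(\delta))$ for every $\delta\in(0,1)$. In explicit form, optimistic maximum likelihood estimation is sample-efficient once

$$H\ge\frac{1}{4\delta^2}\Big(\sqrt{\log S}+C\sqrt{\log(L/\varepsilon\delta)}\Big)^2 .$$

The coefficient of $\log S/\delta^2$ is $1/4$. It is $10$ in Corollary 4.4 of CDGR, and their Theorem 4.3 yields $4$.

We do not determine the best constants on $\log L$ and $\log(1/\varepsilon)$, or the threshold for very small state spaces. All our results concern sample complexity rather than running time.

### 1.1 Related works

**Learning latent MDPs.** Kwon et al. (2021) introduced strong separation. Their algorithms need a horizon of order $\delta^{-4}$, up to logarithms, together with a good initialization or spectral assumptions. Results for revealing POMDPs (Liu et al., 2022; Chen et al., 2023) apply to separated LMDPs but pay $A^{O(\log L/\delta^2)}$ episodes, where $A$ is the number of actions. Kwon et al. (2024) drop separation, with an exponent that grows with $L$. To our knowledge, the bounds of CDGR are the best previously known on the threshold. We cite them by the numbering of the arXiv version.

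**Misspecification.** In linear bandits, polynomially many queries can guarantee an error of about $\sqrt d$ times the misspecification, and essentially no less (Du et al., 2020; Lattimore et al., 2020). In our setting the unlikely components act as misspecification, and this square root is the source of the factor $1/2$ in the threshold. Those lower bounds use arbitrary perturbations. Ours must be realized by a constant number of fixed, mutually separated MDPs.

**Techniques.** From CDGR we take the idea of adding separated observations whose mixtures coincide, and a waiting phase that ends with a rejection step (the proof of their Theorem D.2). We also use their algorithm, their analysis of the early steps, and their idea of matching the components of two models. The lock in Appendix B.1 is new to our knowledge. It tests polynomials at random points, as in the sum-check protocol (Lund et al., 1992). Our tags use the polynomial construction of limited independence (Joffe, 1974).

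## 2 Preliminaries

**Latent Markov decision processes.** An LMDP has $S$ states, $A$ actions, a horizon $H$ and mixing weights $\rho\in\Delta([L])$, where $L\ge2$. Component $m$ has an initial distribution $\nu_m$ and a time-homogeneous kernel $\mathbb T_m$. The rewards $R_h(s,a)\ge0$ are known and satisfy $\sum_h\max_{s,a}R_h(s,a)\le1$. Each episode draws a hidden $m^\star\sim\rho$ and runs component $m^\star$.

**Policies.** Policies may be randomized and history-dependent. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has probability

$$\mathbb P^\pi(\tau)=\pi(\tau)\,\mathbb P(\tau),\qquad \mathbb P(\tau)=\sum_m\rho_m\nu_m(s_1)\prod_{h<H}\mathbb T_m(s_{h+1}|s_h,a_h),\tag{1}$$

where $\pi(\tau)$ is the product of the action probabilities. The value $V(\pi)$ is the expected total reward. A policy is $\varepsilon$-optimal if its value is at least $V^\star-\varepsilon$, where $V^\star=\max_\pi V(\pi)$. Throughout, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$.

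**Notation.** We write $D_{\rm TV}$ for total variation distance and $D_{\rm H}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Logarithms are natural, and $\lesssim$ hides absolute constants.

### 2.1 Separation and the horizon threshold

**Definition 2.1** (Kwon et al., 2021). An LMDP is *$\delta$-strongly separated* if $D_{\rm TV}(\mathbb T_m(\cdot|s,a),\mathbb T_l(\cdot|s,a))\ge\delta$ for all $(s,a)$ and all distinct $m,l\in\operatorname{supp}\rho$.

**Definition 2.2.** For an integer $\mathsf d\ge1$, the *threshold* $H_{\mathsf d}(L,S,\varepsilon,\delta)$ is the least $H_0\in\mathbb N\cup\{\infty\}$ with the following property. For all $H\ge H_0$ and all $A$, some algorithm that uses

$$\max\{S,A,H,L,\varepsilon^{-1},\delta^{-1}\}^{\mathsf d}$$

episodes finds an $\varepsilon$-optimal policy with probability at least $3/4$ in every $\delta$-strongly separated LMDP with at most $L$ components, at most $S$ states, $A$ actions and horizon $H$.

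This is the notion in Theorem 3.1 of CDGR, except that it may depend on $S$. We express it through

$$\kappa(\delta)=\inf \mathrm{KL}(P\|Q),\qquad \kappa_\lambda(\delta)=\inf\Big\{-\frac1\lambda\log\sum_oP(o)^{1-\lambda}Q(o)^\lambda\Big\}\quad(0<\lambda<1).$$

Both infima are over pairs of distributions on a finite set with $D_{\rm TV}(P,Q)\ge\delta$. The function $\kappa$ gives the sharp form of Pinsker's inequality (Vajda, 1970; Fedotov et al., 2003). Lemma A.1 collects the properties we need.

### 2.2 Model classes

For the upper bound, the learner knows a class $\Theta$ of $\delta$-strongly separated LMDPs that contains the true model $\theta^\star$. Every kernel of $\theta^\star$ has rank at most $d$, and one may always take $d=S$. We write $N_\Theta(\cdot)$ for the optimistic covering number of CDGR (Definition A.1). It enters only through Proposition C.1 and their tabular bound $\log N_\Theta(1/K)\lesssim LS^2A\log(LSAHK)$.

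## 3 Intractability below the threshold

Our main lower bound shows that the horizon must grow with the number of states.

**Theorem 3.1.** *For every $\eta\in(0,1/2]$ and integer $\mathsf d\ge1$ there is a constant $C_0$ such that the following holds. Suppose that*

$$\delta\le1-\eta,\qquad S\ge(2/\delta)^{C_0},\qquad C_0\le H\le(1-\eta)\frac{\log S}{2\kappa(\delta)}.$$

*Then there is a class of $\delta$-strongly separated LMDPs with horizon $H$, a common reward function, at most $C_0$ components, at most $S$ states and at most $S^\eta$ actions, such that no algorithm using $S^{\mathsf d}$ episodes finds a $\frac12$-optimal policy with probability at least $3/4$ in every member.*

Consequently $\sup_SH_{\mathsf d}(L,S,\varepsilon,\delta)=\infty$ once $L$ is large enough, so no finite function of $(L,\varepsilon,\delta)$ alone is a valid threshold. Adding the lower bounds of CDGR gives the dependence on all four parameters.

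**Theorem 3.2.** *For every $\mathsf d$ there are $c_{\mathsf d},C_{\mathsf d}>0$ such that*

$$H_{\mathsf d}(L,S,\varepsilon,\delta)\ge c_{\mathsf d}\,\frac{\log(LS/\varepsilon\delta)}{\delta^2}$$

*whenever $\delta\le1/(4e^2)$, $\varepsilon\le1/C_{\mathsf d}$, $L\ge C_{\mathsf d}$ and $S\ge(\delta^{-1}\log(L/\varepsilon))^{C_{\mathsf d}}$.*

For all sufficiently large $\mathsf d$, this matches Corollary 4.4 of CDGR up to the constant. Both theorems are proved in Appendix B.

**Proof idea for Theorem 3.1.** The hard instance has one main component and a constant number of auxiliary ones. Almost all of the episode is a waiting phase, after which the auxiliary components have posterior weight about $S^{-1/2+O(\eta)}$. The component is then essentially known. We use the small remaining weight to hide the reward exactly.

The last few steps form a lock with $n$ registers, each holding a point of $\mathbb F_q^2$, so that $S\approx q^{2n}$. The main component pays if every register lies on the graph of its own secret polynomial. Playing the secrets achieves this with certainty. A wrong action puts a register on its graph with probability $O(1/q)$, and these lucky events would normally leak the secrets.

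To prevent the leak, the main component slightly avoids lucky outcomes, and the auxiliary components make up the difference. A lucky outcome therefore raises the auxiliary weight, by a factor of order $q$ in our design, and this pays for stronger avoidance in the next round. After about $n$ rounds the main component can avoid lucky successes entirely. The required initial weight is about $q^{-n}\approx S^{-1/2}$. Only an episode that guesses many secrets at once reveals anything.

## 4 Learning above the threshold

Fix a step $W$. For a history $x=(s_1,a_1,\dots,s_W)$, let $b_\theta(x)$ be the posterior of the component under $\theta$, and let $e_\theta(x)=1-\max_mb_\theta(x)[m]$. CDGR bound the mean of $e_\theta(x)$. We need its typical size, which decays faster.

**Proposition 4.1.** *For every $\delta$-strongly separated $\theta$, policy $\pi$, $u>0$ and $\lambda\in(0,1)$,*

$$\mathbb P_\theta^\pi\big(e_\theta(x)>u\big)\le L\,u^{-\lambda}\exp\big(-\lambda\kappa_\lambda(\delta)(W-1)\big).$$

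**Algorithm.** Set $w=\lceil2\delta^{-2}\log(2L)\rceil+1$ and $W=H-w$. Let $\pi^{(h)}$ follow $\pi$ before step $h$ and act uniformly at random from step $h$ on. Define the mixture policy

$$\mathsf p(\pi)=\frac12\pi^{(W)}+\frac1{2H}\sum_{h=0}^{H-1}\pi^{(h)}.$$

We run optimistic maximum likelihood estimation (OMLE; Liu et al., 2022) for $K$ episodes, with failure probability $p$ and $\beta=2\log N_\Theta(1/K)+2\log(1/p)+2$. In episode $k$:

1. Let $\Theta^k$ be the set of models whose log-likelihood on the earlier episodes is within $\beta$ of the maximum.
2. Choose $(\theta^k,\pi^k)$ to maximize $V_\theta(\pi)$ over $\theta\in\Theta^k$ and all policies $\pi$.
3. Run $\mathsf p(\pi^k)$ and record the trajectory.

The output $\hat\pi$ is the uniform mixture of $\pi^1,\dots,\pi^K$. This is Algorithm 1 of CDGR with the uniform separating policy and with their parameter $\varepsilon_{\rm s}=1$, which makes their decoding constraint vacuous.

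**Guarantees.** The following results are proved in Appendix C.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $u=c\varepsilon/\big(w\sqrt{d\log(dw/\varepsilon)}\big)$. Suppose that, for some $\lambda\in(0,1)$,*

$$H\ge w+2+\frac{\log(1/u)+\lambda^{-1}\log(L/c\varepsilon)}{\kappa_\lambda(\delta)},\tag{2}$$

*and that $K\ge CLd^2AH^2w^2\beta\,\varepsilon^{-2}\log^2(LdH/\varepsilon)$. Then $\hat\pi$ is $\varepsilon$-optimal with probability at least $1-p$.*

The theorem needs the posterior error to be about $d^{-1/2}$ on most histories. Theorem 4.3 of CDGR needs it to be about $d^{-2}$ in expectation. Our number of episodes exceeds theirs by a factor $\widetilde O(w^2)$, and stays within the bound stated in their Corollary 4.4.

**Corollary 4.3.** *Let $\Theta$ be the class of all $\delta$-strongly separated LMDPs. If*

$$H\ge\frac{1}{4\delta^2}\Big(\sqrt{\log S}+C'\sqrt{\log(L/\varepsilon\delta)}\Big)^2$$

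*for a suitable absolute constant $C'$, then OMLE finds an $\varepsilon$-optimal policy with high probability from $\widetilde O(L^2S^4A^2H^4/\varepsilon^2)$ episodes.*

Together, Theorems 3.1 and 4.2 identify the threshold to first order.

**Corollary 4.4** (Sharp threshold). *There is an absolute constant $\mathsf d_0$ such that, for all $\mathsf d\ge\mathsf d_0$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$,*

$$\lim_{L\to\infty}\liminf_{S\to\infty}\frac{H_{\mathsf d}(L,S,\varepsilon,\delta)}{\log S}=\lim_{L\to\infty}\limsup_{S\to\infty}\frac{H_{\mathsf d}(L,S,\varepsilon,\delta)}{\log S}=\frac1{2\kappa(\delta)}.$$

The limit does not depend on $\mathsf d$. One fixed polynomial suffices just above it, and no fixed polynomial suffices just below it.

## Appendix A. Technical tools

### A.1 Information theory

We use $D_{\rm TV}^2\le2D_{\rm H}^2$ and two standard facts about joint laws $P,Q$ of a pair $(X,Y)$; see CDGR, Lemmas A.2, A.4 and A.5:

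$$D_{\rm TV}(P,Q)\le D_{\rm TV}(P_X,Q_X)+\mathbb E_{P}D_{\rm TV}(P_{Y|X},Q_{Y|X}),\tag{3}$$

$$\mathbb E_PD(P_{Y|X},Q_{Y|X})\le2D(P,Q)\quad\text{for }D\in\{D_{\rm TV},D_{\rm H}^2\}.\tag{4}$$

Both hold however $Q_{Y|X}$ is defined where $Q_X$ vanishes.

**Lemma A.1.**

(a) *The infimum $\kappa(\delta)$ is attained by $P=\mathrm{Ber}(p_0)$ and $Q=\mathrm{Ber}(p_1)$ with $p_0-p_1\ge\delta$ and $0<p_1<1$. The function $\kappa$ is nondecreasing and left-continuous, and $2\delta^2\le\kappa(\delta)\le-\log(1-\delta)$. For $\delta\le1/2$, $\kappa(\delta)\le2\delta^2+4\delta^4\le3\delta^2$.*

(b) *For this pair, $X=\log(P/Q)$ satisfies $\mathbb E_PX^2\le\big(3+\frac1{1-\delta}\big)\kappa(\delta)$.*

(c) *$\kappa_\lambda(\delta)\ge2(1-\lambda)\delta^2$, and $\liminf_{\lambda\to0}\kappa_\lambda(\delta)\ge\kappa(\delta)$.*

The first inequality in (c) is due to Gilardoni (2010).

**Proof.** (a) Data processing reduces the problem to Bernoulli pairs. Compactness and lower semicontinuity of KL give attainment and left-continuity, and monotonicity is clear. The lower bound is Pinsker's inequality. The upper bounds come from the pairs $(1,1-\delta)$ and $(\frac12+\delta,\frac12)$; the latter has divergence $\sum_{k\ge1}\frac{(2\delta)^{2k}}{2k(2k-1)}$. Finiteness of $\kappa(\delta)$ forces $p_1>0$.

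(b) Since $(1-p_0)\log\frac{1-p_0}{1-p_1}\ge p_1-p_0\ge-p_0$ and $p_0\ge\delta$,

$$X\le\log\frac{p_0}{p_1}\le1+\frac{\kappa(\delta)}{\delta}\le1+\frac1{1-\delta}.$$

Every real $x$ satisfies $x^2\le(2+\max\{x,0\})(e^{-x}-1+x)$. Take expectations and use $\mathbb E_Pe^{-X}\le1$.

(c) Let $D_{\rm TV}(P,Q)\ge\delta$ and $F=\sum P^{1-\lambda}Q^\lambda$. We may assume $F>0$. Put $P'=P^{1-\lambda}Q^\lambda/F$, $a=D_{\rm TV}(P',P)$ and $a'=D_{\rm TV}(P',Q)$, so that $a+a'\ge\delta$. Then

$$-\log F=(1-\lambda)\mathrm{KL}(P'\|P)+\lambda\mathrm{KL}(P'\|Q)\ge2(1-\lambda)a^2+2\lambda a'^2\ge2\lambda(1-\lambda)\delta^2 .$$

Now fix $a_0\in(0,\delta)$. Splitting on whether $a\ge a_0$, the same identity gives $-\log F\ge\min\{2(1-\lambda)a_0^2,\ \lambda\kappa(\delta-a_0)\}$. Hence $\kappa_\lambda(\delta)\ge\kappa(\delta-a_0)$ for all small $\lambda$. Let $a_0\to0$. ∎

### A.2 A potential argument with bias

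A finite set of vectors contains a basis of its span in which every member has coordinates in $[-1,1]$. Such a basis is called a barycentric spanner (Awerbuch and Kleinberg, 2008). The next lemma is a weighted form of the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma A.2.** *Let $k$ range over a subset of $[K]$. Let $\phi_k$ be probability vectors whose span has dimension at most $d$, and let $\mathcal E_k$ be vectors with entries in $[0,1]$. Let $0<p_k\le\bar p$ and $P=\sum_kp_k$. Suppose that $\gamma\ge0$ and $\langle\phi_t,\mathcal E_k\rangle\le\gamma+\xi_{t,k}$ for all $t<k$. Then for $\alpha>0$ and $\iota=\log(1+d/\alpha)$,*

$$\sum_kp_k\langle\phi_k,\mathcal E_k\rangle\le\gamma P\sqrt{2d\iota}+\sqrt{\bar p\,d\iota\Big(\alpha\bar pK^2+P+2\sum_k\sum_{t<k}p_t\xi_{t,k}^2\Big)} .$$

**Proof.** Take a barycentric spanner $\psi_1,\dots,\psi_{d'}$ of the $\phi_k$, where $d'\le d$. Let $c_k\in[-1,1]^{d'}$ be the coordinates of $\phi_k$, and let $y_k=(\langle\psi_i,\mathcal E_k\rangle)_i\in[0,1]^{d'}$. Then $\langle\phi_t,\mathcal E_k\rangle=\langle c_t,y_k\rangle$. Define

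$$\Sigma_k=\frac{\alpha\bar pK}{d}I+\sum_{t\le k}p_tc_tc_t^\top .$$

We have $p_k\|c_k\|^2_{\Sigma_k^{-1}}=1-\frac{\det\Sigma_{k-1}}{\det\Sigma_k}\le\log\frac{\det\Sigma_k}{\det\Sigma_{k-1}}$. Telescoping and bounding the final determinant through the trace gives $\sum_kp_k\|c_k\|^2_{\Sigma_k^{-1}}\le d\iota$. Also,

$$\|y_k\|^2_{\Sigma_k}\le2\gamma^2P+v_k,\qquad v_k=\alpha\bar pK+p_k+2\sum_{t<k}p_t\xi_{t,k}^2 .$$

So the sum in the lemma is at most $\sum_kp_k\|c_k\|_{\Sigma_k^{-1}}(\gamma\sqrt{2P}+\sqrt{v_k})$. Apply Cauchy–Schwarz to each of the two parts. ∎

## Appendix B. Proofs for Section 3

Given $\eta$ and $\mathsf d$, set

$$b=\lceil2/\eta\rceil,\quad J=\lceil(\mathsf d+1)/\eta\rceil,\quad n=bJ,\quad D=2b(\mathsf d+1),\quad G=n-J,\quad T=nG.$$

These choices give

$$\frac Gn\ge1-\frac\eta2,\qquad\frac D{2n}\le\eta,\qquad\frac{DJ}{2n}=\mathsf d+1.\tag{5}$$

Let $q\ge4DT$ be a prime, to be chosen in Section B.3. Put $\gamma=2DT/q$ and $\zeta=2\gamma^G$. In Sections B.1–B.3, constants and $O(\cdot)$ depend only on $\eta$ and $\mathsf d$.

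### B.1 The lock

The action set $\mathcal A$ consists of the polynomials over $\mathbb F_q$ of degree at most $D$ with zero constant term. Thus $A=q^D$.

A *configuration* consists of $n$ registers $(x_i,y_i)\in\mathbb F_q^2$. The lock starts from the all-zero configuration $c_1$ and runs for $T$ steps. Step $t$ belongs to *round* $\lceil t/n\rceil$ and acts on the register $i(t)\in[n]$ with $i(t)\equiv t\pmod n$. Given an action $a$ and an *outcome* $\xi\in\mathbb F_q$, it turns $c_t$ into $c_{t+1}$ by updating that register:

$$(x,y)\longmapsto\big(\xi,\ y+a(\xi)-a(x)\big).\tag{6}$$

Fix a secret $f=(f_1,\dots,f_n)\in\mathcal A^n$. Register $i$ is *correct* if $y_i=f_i(x_i)$. All registers start correct. The action $f_{i(t)}$ preserves the value of $y-f_{i(t)}(x)$.

An outcome is *lucky* if $a\ne f_{i(t)}$ and the updated register is correct. In that case $\xi$ solves $(a-f_{i(t)})(\xi)=a(x)-y$, whose left side is a nonconstant polynomial. So the number $j=j(t,c,a)$ of lucky outcomes is at most $D$. We call a step lucky if its outcome is. The definitions give:

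> (∗) If the updated register is correct after a step that is not lucky, then it was correct before the step and the action was $f_{i(t)}$.

Let $k(t,c)$ be the number of correct registers in $c$ other than $i(t)$. The *level* of the step is

$$\ell=\max\big\{1,\ \min\{\lceil t/n\rceil,\ k(t,c)+1-J\}\big\}\in[G].$$

Its *factor* is

$$r_t(c,a,\xi)=\begin{cases}1-\gamma^{G-\ell}&\text{if }\xi\text{ is lucky},\\[2pt] 1+\gamma^{G-\ell}\dfrac{j}{q-j}&\text{otherwise.}\end{cases}$$

The factors are nonnegative and average to $1$ over $\xi\in\mathbb F_q$. Along a sequence of actions and outcomes, let $Z_t$ be the product of the first $t$ factors, with $Z_0=1$.

An action sequence $a_{1:T}$ *opens* $f$ if at least $J$ distinct registers $i$ have a step $t$ with $i(t)=i$ and $a_t=f_i$.

**Lemma B.1.** *Suppose that $a_{1:T}$ does not open $f$. Then for every sequence of outcomes:*

(a) *$Z_t<1+\zeta$ for all $t$;*

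(b) *if all registers of $c_{T+1}$ are correct, then $Z_T=0$.*

**Proof.** We first prove a claim. *If $n<t\le T+1$ and $c_t$ has $k\ge J$ correct registers, then some lucky step $t'\in[t-n,t-1]$ has $k(t',c_{t'})\ge k-1$.*

Each register is updated once during these $n$ steps. If none of the steps were lucky, (∗) would show that each of the $k$ correct registers received its secret action, so the sequence would open $f$. Let $t'$ be the last lucky step before $t$. By (∗), the later steps do not increase the number of correct registers. Hence $c_{t'+1}$ has at least $k$ correct registers, which proves the claim.

For (b), apply the claim with $t=T+1$ and $k=n$. It gives a lucky step in round $G$ whose level is $G$. Its factor is $0$.

For (a), take $t\ge1$ and let $\ell$ be the highest level among the first $t$ steps. Since $j/(q-j)\le2D/q=\gamma/T$, each of their factors is at most $1+\gamma^{G-\ell+1}/T$. If $\ell=1$, then $Z_t\le\exp(\gamma^G)<1+\zeta$.

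If $\ell\ge2$, take a step of level $\ell$ among the first $t$. It lies in round at least $\ell$ and starts from at least $J+\ell-1$ correct registers. The claim gives an earlier lucky step in round at least $\ell-1$, with at least $J+\ell-2$ other correct registers. That step has level at least $\ell-1$, so

$$Z_t\le\big(1-\gamma^{G-\ell+1}\big)\exp\big(\gamma^{G-\ell+1}\big)\le1.\qquad∎$$

The main component will draw $\xi$ with probability $r_t/q$. To compensate for it, define for $z\ge0$

$$Q_t(\xi\,|\,z,c,a)=\frac1q\cdot\frac{1+\zeta-z\,r_t(c,a,\xi)}{1+\zeta-z}$$

whenever the denominator is positive and all $q$ numerators are nonnegative. Otherwise let $Q_t$ be uniform. In both cases $Q_t$ is a probability distribution.

If $a_{1:T}$ does not open $f$, then Lemma B.1(a), applied to all outcome sequences, shows that the first case holds at every step with $z=Z_{t-1}$. The product then telescopes:

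$$\prod_{t=1}^TQ_t(\xi_t\,|\,Z_{t-1},c_t,a_t)=q^{-T}\,\frac{1+\zeta-Z_T}{\zeta}.\tag{7}$$

### B.2 Embedding the lock in a separated LMDP

The kernel $Q_t$ depends on the history through $Z_{t-1}$, while the components of an LMDP must be Markov. They must also be separated. We use pads for the first requirement and tags for the second.

**Pads.** A factor is determined by its *code* $\omega$. The code is $(\ell,j)$ for a step that is not lucky and $(\ell,D+1)$ for a lucky step. Identify the codes with $\mathbb Z_B$, where $B=G(D+2)$. A *pad* is a vector $\mathsf k\in\mathbb Z_B^T$. An auxiliary component will store its past codes in the state, shifted by its own pad.

**Components and tags.** Let $U=\lceil(T+2)/\eta\rceil$, and fix a prime $\bar q\ge\max\{B^T,(T+2)U\}$. Fix disjoint sets $\mathcal U_0,\dots,\mathcal U_{T+1}\subset\mathbb F_{\bar q}$ of size $U$, and an injection from the pads into $\mathbb F_{\bar q}$.

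The auxiliary components are indexed by the polynomials $g$ over $\mathbb F_{\bar q}$ of degree at most $T+2$ whose coefficient of degree $T+2$ is the image of a pad. That pad is the pad of $g$. There are $L'=B^T\bar q^{\,T+2}$ auxiliary components, a constant, and each has weight $1/(10L')$. The main component has index $0$ and weight $9/10$.

A *stage-$t$ tag* is an element of $\mathcal U_t\times\mathbb F_{\bar q}$. The main component draws it uniformly. Component $g$ draws $(v,g(v))$ with $v$ uniform on $\mathcal U_t$. A tag is drawn independently of the rest of its transition.

**The LMDP $M_f$.** Let $N=H-T-3$, and take $(p_0,p_1)$ from Lemma A.1. Each component has its own sink state. Actions matter only in the lock phase.

1. *Waiting.* The states are pairs $(h,\mathbf n)$ with $0\le h\le N$ and $\mathbf n\in\{0,\dots,h\}^{L'}$. All components start at $(0,\mathbf 0)$. When $h<N$, the clock $h$ advances and each coordinate of $\mathbf n$ is incremented independently with probability $p_0$. The one exception is that component $g$ increments coordinate $g$ with probability $p_1$.

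2. *Gate.* Consider a waiting path that has positive probability under component $0$. The ratio of its probabilities under $g$ and under $0$ depends only on the final counts; call it $\Lambda_g(\mathbf n)$. Say that $\mathbf n$ is *typical* if component $0$ can reach it and $\Lambda_g(\mathbf n)\ge9\zeta$ for all $g$. From a typical state $(N,\mathbf n)$, component $0$ enters the lock, and component $g$ enters with probability $9\zeta/\Lambda_g(\mathbf n)$. In all remaining cases a component moves to its own sink. On entering, it draws a stage-$0$ tag.

3. *Lock.* After $t\in\{0,\dots,T\}$ lock steps, the state consists of $t$, the configuration $c_{t+1}$, symbols $o_1,\dots,o_t\in\mathbb Z_B$ and a stage-$t$ tag. Step $t$ draws an outcome $\xi_t$, applies (6), appends $o_t$ and draws a new tag.
   - Component $0$ draws $\xi_t$ with probability $r_t(c_t,a_t,\xi_t)/q$ and draws $o_t$ uniformly and independently.
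   - Component $g$, with pad $\mathsf k$, computes the product $z$ of the factors with codes $o_{t'}-\mathsf k_{t'}$ for $t'<t$. It draws $\xi_t\sim Q_t(\cdot\,|z,c_t,a_t)$. It then sets $o_t=\omega_t+\mathsf k_t$, where $\omega_t$ is the code of this step.

4. *Verdict.* After the $T$ lock steps, one more transition leads to a final state. This consists of a bit $Y$ and a stage-$(T+1)$ tag. Component $0$ sets $Y=1$ exactly when all registers are correct. The auxiliary components set $Y=0$.

From a final state or any sink, every component moves to its own sink. Final states are reached at step $H$. The only reward is $1$ at step $H$ in a final state with $Y=1$.

Each transition depends only on the component, the current state and the action, so $M_f$ is an LMDP. Its states and rewards do not depend on $f$.

The reference model $M_\varnothing$ is defined in the same way, except that all components draw $(\xi_t,o_t)$ uniformly and set $Y=0$.

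**Lemma B.2.** *$M_f$ is $\delta$-strongly separated.*

**Proof.** Of two distinct components, at least one is auxiliary; call it $g$. At a waiting state with $h<N$, the two increment coordinate $g$ with probabilities $p_1$ and $p_0$, which differ by at least $\delta$.

At every other state, each component either moves to its own sink or draws a tag. So the overlap $\sum_{s'}\min$ of the two transition distributions is at most the overlap of the two tag distributions. If one component is the main one, this overlap is $1/\bar q$. Otherwise it is at most $(T+2)/U$, because distinct polynomials of degree at most $T+2$ agree at no more than $T+2$ points. Both values are at most $\eta$, so the total variation distance is at least $1-\eta\ge\delta$. ∎

We say that a trajectory opens $f$ if its actions at steps $N+2,\dots,N+T+1$ do.

**Lemma B.3.** *If $\tau$ does not open $f$, then $\mathbb P_f(\tau)=\mathbb P_\varnothing(\tau)$, in the notation of (1).*

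**Proof.** The two models agree on trajectories that do not enter the lock. Both give probability zero to trajectories that violate the update rules or enter from counts that are not typical.

Take any other $\tau$. Let $P_0$ be the probability of its waiting path under component $0$, and put

$$F=\tfrac9{10}P_0\,(U\bar q)^{-(T+2)}(qB)^{-T}.$$

Let $Y_f$ indicate that all registers of $c_{T+1}$ are correct. The main component contributes $FZ_T\mathbf 1\{Y=Y_f\}$ to $\mathbb P_f(\tau)$.

Exactly one auxiliary component matches the symbols and tags of $\tau$. Indeed, its pad must be $(o_t-\omega_t)_{t\le T}$, which fixes the top coefficient of $g$. The $T+2$ tags lie at distinct points and fix the other coefficients. By (7), this component contributes

$$\frac{P_0\Lambda_g}{10L'}\cdot\frac{9\zeta}{\Lambda_g}\cdot U^{-(T+2)}\cdot q^{-T}\frac{1+\zeta-Z_T}\zeta\cdot\mathbf 1\{Y=0\}=F(1+\zeta-Z_T)\mathbf 1\{Y=0\}.$$

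By Lemma B.1(b), either $Y_f=0$ or $Z_T=0$. In both cases the two contributions sum to $F(1+\zeta)\mathbf 1\{Y=0\}$.

In $M_\varnothing$, the main component contributes $F\mathbf 1\{Y=0\}$. Each of the $B^T$ pads has one polynomial that matches the tags, and together these contribute $F\zeta\mathbf 1\{Y=0\}$. The totals agree. ∎

### B.3 Proof of Theorem 3.1

Take $C_0\ge\max\{L'+1,T+3\}$ sufficiently large. Since $S\ge2^{C_0}$, we may assume that $S$ exceeds any given constant.

**Size.** The model has at most $(N+1)^{L'+1}+C_1q^{2n}$ states, for a constant $C_1$. We have $N+1\le\delta^{-2}\log S\le S^{2/C_0}\log S$, so the first term is at most $S/2$.

Let $q$ be the largest prime with $C_1q^{2n}\le S/2$. By Bertrand's postulate $q=\Omega(S^{1/2n})$, so $q\ge4DT$. There are at most $S$ states, and (5) gives $A=q^D\le S^\eta$.

**Optimal value.** Under component $0$, the variable $-\log\Lambda_g$ is a sum of $N$ independent copies of the variable $X$ in Lemma A.1. Its mean is $N\kappa(\delta)\le\frac{1-\eta}2\log S$, and its variance is at most $(3+1/\eta)\log S$. On the other hand, (5) gives

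$$\log\frac1{9\zeta}=G\log q-O(1)\ge\frac{1-\eta/2}2\log S-O(1).$$

This exceeds the mean by at least $\frac\eta8\log S$. By Chebyshev's inequality and a union bound over $g$, the counts are typical with probability $1-O(1/\log S)\ge8/9$.

Playing $f_{i(t)}$ at each lock step keeps all registers correct. Hence $V_f^\star\ge\frac9{10}\cdot\frac89=\frac45$.

**Indistinguishability.** A trajectory tries at most $G$ actions on each register. So for a fixed $\tau$ and a uniformly random $f$, (5) gives

$$\Pr_f[\tau\text{ opens }f]\le\binom nJ\Big(\frac GA\Big)^J=O(q^{-DJ})=O(S^{-\mathsf d-1}).\tag{8}$$

Run any algorithm for $K\le S^{\mathsf d}$ episodes, and then run its output $\hat\pi$ for one more. Let $E_f$ be the event that one of these $K+1$ trajectories opens $f$.

By (1) and Lemma B.3, each sequence of trajectories outside $E_f$ has the same probability in $M_f$ and $M_\varnothing$. So $E_f$ has the same probability in both models. Since $M_\varnothing$ never pays, almost surely no reward is collected in $M_f$ outside $E_f$. Averaging over $f$ and using (8),

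$$\mathbb E_f\,\mathbb E\big[V_f(\hat\pi)\big]\le\mathbb E_f\Pr_{M_\varnothing}[E_f]\le(K+1)\cdot O(S^{-\mathsf d-1})=O(1/S).$$

An algorithm that succeeded on every $M_f$ would make the left side at least $\frac34(\frac45-\frac12)$. This is impossible for large $S$. ∎

### B.4 Proof of Theorem 3.2

We use the following lower bounds.

**Proposition B.4** (CDGR, Theorems D.1–D.3). *There are absolute constants $c,C$ such that the following holds for $\delta$-strongly separated LMDPs with $\delta\le1/(4e^2)$, $A\ge2$ and $H>n\ge2$.*

(i) *Suppose $Cn\log^4n\le\min\{\log L/(H\delta^2),\,\delta^{-1},\,2^{c\sqrt{\log L}}\}$. With $L$ components and $(\log L)^{O(\log n)}$ states, learning a $\frac1{4n}$-optimal policy takes $\Omega(\min\{A,L\}^{n-1})$ episodes.*

(ii) *Suppose $L\ge2^{C\log n\log(1/\delta)}$ and $CH\log n\log(1/\delta)\le\delta^{-1}\log L$. Then the same task takes $\Omega(A^{n-1})$ episodes.*

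(iii) *There is $N_n=2^{O(n\log^2n)}$ with this property. Suppose $\varepsilon\le1/N_n$ and $H\le n+\log(1/\varepsilon)/(40\delta^2)$. With at most $N_n$ components and $H^{O(n\log^2n)}$ states, learning an $\varepsilon$-optimal policy takes $\Omega(A^{n-1})$ episodes.*

Let $X=\max\{S,L,1/\varepsilon\}$. Since $1/\delta\le S$, we have $\log(LS/\varepsilon\delta)\le4\log X$. So it suffices to exhibit a hard horizon $H=\Omega_{\mathsf d}(\log X/\delta^2)$.

In this proof set $n=\mathsf d+2$. When $C_{\mathsf d}$ is large enough, each horizon chosen below lies in $(n,S]$, and each hard instance has at most $S$ states and $L$ components.

- If $X=S$, apply Theorem 3.1 with $\eta=1/2$ and $H=\lfloor\log S/(12\delta^2)\rfloor$. This is allowed because $\kappa(\delta)\le3\delta^2$. The budget in Definition 2.2 is then $S^{\mathsf d}$.
- If $X=1/\varepsilon$, apply (iii) with the largest allowed $H$. For large $A$, the bound $\Omega(A^{\mathsf d+1})$ exceeds the budget $A^{\mathsf d}$.
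- If $X=L$, take $A=L$ and let $n_1=Cn\log^4n$. When $\delta\le1/n_1$, apply (i) with $H=\lfloor\log L/(n_1\delta^2)\rfloor$. Otherwise $\delta$ is bounded below in terms of $\mathsf d$, and (ii) applies with $H=\Omega_{\mathsf d}(\log L/\delta^2)$. In both cases $\Omega(L^{\mathsf d+1})$ exceeds the budget $L^{\mathsf d}$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

Write $b_m=b_\theta(x)[m]$. For every $m$ we have $e_\theta(x)\le\sum_{l\ne m}b_l$. Since $t\mapsto t^\lambda$ is subadditive,

$$e_\theta(x)^\lambda=\sum_mb_m\,e_\theta(x)^\lambda\le\sum_{m\ne l}b_m^{1-\lambda}b_l^\lambda .$$

Let $P_m$ be the law of $x$ under $\pi$ in component $m$. Then

$$\mathbb E\big[b_m^{1-\lambda}b_l^\lambda\big]=\rho_m^{1-\lambda}\rho_l^\lambda\sum_xP_m(x)^{1-\lambda}P_l(x)^\lambda .$$

Sum out the coordinates of $x$ from last to first. For distinct $m,l\in\operatorname{supp}\rho$, each transition contributes a factor of at most $e^{-\lambda\kappa_\lambda(\delta)}$. Each action contributes $1$, and the initial state contributes at most $1$.

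Finally, $\sum_{m,l}\rho_m^{1-\lambda}\rho_l^\lambda\le L^\lambda L^{1-\lambda}=L$. Markov's inequality completes the proof. ∎

### C.2 Known guarantees for OMLE

Write $\mathbb P_\star$ for $\mathbb P_{\theta^\star}$ and $\mathbb P_k$ for $\mathbb P_{\theta^k}$, and use the same subscripts for other objects. Let $D_k$ be the total variation distance between $\mathbb P_k$ and $\mathbb P_\star$ under the policy $(\pi^k)^{(W)}$.

**Proposition C.1** (CDGR, Proposition E.2 and Theorem E.5). *With probability at least $1-p$, every $k\in[K]$ satisfies $\theta^\star\in\Theta^k$ and*

$$\sum_{t<k}D_{\rm H}^2\big(\mathbb P_k^{\mathsf p(\pi^t)},\mathbb P_\star^{\mathsf p(\pi^t)}\big)\le2\beta,\tag{9}$$

*and moreover*

$$\sum_{k=1}^KD_k\lesssim\sqrt{LdAH^2K\beta\log\frac{LdHK}{A\beta}} .\tag{10}$$

The hypothesis of their Theorem E.5 is that every model is $\varpi$-separated under the separating policy and that $H-W\ge\varpi^{-1}(\log2L)$. By their Proposition 2.4, strong separation gives this with $\varpi(h)=\delta^2(h-1)/2$, for which $\varpi^{-1}(\log2L)=w$.

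We work on the event of Proposition C.1. Optimism gives

$$K\big(V^\star-V(\hat\pi)\big)\le\sum_kD_{\rm TV}\big(\mathbb P_k^{\pi^k},\mathbb P_\star^{\pi^k}\big).\tag{11}$$

The bound (10) controls the first $W$ steps. The rest of the proof concerns the last $w$ transitions.

### C.3 Matching components

For a continuation policy $\nu$, let $\mathbb M_{\theta,l}(\nu,s)$ be the law of the last $w$ transitions in component $l$ of $\theta$, started from $s_W=s$. Given $x$, the law of these transitions is

$$\mathbb P_\theta(\cdot|x,\nu)=\sum_lb_\theta(x)[l]\,\mathbb M_{\theta,l}(\nu,s_W).$$

Indices range over the support of $\rho_\theta$. If $x$ is impossible under $\theta$, we set $b_\theta(x)=\rho_\theta$.

**Lemma C.2.** *For all $\theta\in\Theta$, $x$, $l$ and $\nu$,*

$$D_{\rm TV}\big(\mathbb P_\theta(\cdot|x,\nu),\mathbb M_{\theta,l}(\nu,s_W)\big)\le1-b_\theta(x)[l]\le2D_{\rm TV}\big(\mathbb P_\theta(\cdot|x,\mathrm{unif}),\mathbb M_{\theta,l}(\mathrm{unif},s_W)\big).$$

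**Proof.** The first inequality follows from convexity. For the second, write $\mathbb M_l=\mathbb M_{\theta,l}(\mathrm{unif},s_W)$. Summing out transitions as in Section C.1, with $\lambda=1/2$, gives $\sum\sqrt{\mathbb M_l\mathbb M_{l'}}\le e^{-w\delta^2/2}\le\frac1{2L}$ for $l'\ne l$.

Let $E$ be the set on which $\mathbb M_l>\mathbb M_{l'}$ for all $l'\ne l$. Then $\mathbb M_l(E^c)\le\frac{L-1}{2L}$ and $\mathbb M_{l'}(E)\le\frac1{2L}$. Hence $\mathbb M_l(E)-\mathbb M_{l'}(E)\ge\frac12$. Multiply by $b_\theta(x)[l']$ and sum over $l'\ne l$. ∎

By (2) and Proposition 4.1,

$$\mathbb P_\theta^\pi(e_\theta(x)>u)\le c\varepsilon\qquad\text{for all }\theta\in\Theta\text{ and all }\pi.\tag{12}$$

Call $x$ *good* if $e_\star(x)\le u$. The *type* of a good history is $z=(m,s)$, where $m$ maximizes $b_\star(x)$ and $s=s_W$. For each episode $k$ and type $z=(m,s)$, define

$$\gamma_k(z)=u+\min_lD_{\rm TV}\big(\mathbb M_{k,l}(\mathrm{unif},s),\mathbb M_{\star,m}(\mathrm{unif},s)\big),$$

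and let $\sigma=\sigma_k(z)$ attain the minimum. Also define

$$\mathcal E_{k,z}(s')=\max_aD_{\rm TV}\big(\mathbb T_{k,\sigma}(\cdot|s',a),\mathbb T_{\star,m}(\cdot|s',a)\big),$$

$$\Delta_k(x)=D_{\rm TV}\big(\mathbb P_k(\cdot|x,\mathrm{unif}),\mathbb P_\star(\cdot|x,\mathrm{unif})\big).$$

By (4), $\mathbb E_\star^{\pi^k}\Delta_k(x)\le2D_k$.

Let $x$ be good and of type $z$. Take $l$ to maximize $b_k(x)$, and use the first inequality of Lemma C.2 in both models. This gives

$$\gamma_k(z)\le2u+\Delta_k(x)+e_k(x).\tag{13}$$

The second inequality of Lemma C.2 and the triangle inequality give $1-b_k(x)[\sigma]\le2(\Delta_k(x)+\gamma_k(z))$. Using the first inequality again, we obtain for every continuation $\nu$

$$\Big|D_{\rm TV}\big(\mathbb P_k(\cdot|x,\nu),\mathbb P_\star(\cdot|x,\nu)\big)-D_{\rm TV}\big(\mathbb M_{k,\sigma}(\nu,s),\mathbb M_{\star,m}(\nu,s)\big)\Big|\le2\Delta_k(x)+3\gamma_k(z).\tag{14}$$

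For $W\le h<H$, let $\mu_{t,h}(x)$ be the law of $s_h$ when $\pi^t$ continues from $x$ in the true component $m$. Let $p_t(z)$ be the probability under $\mathbb P_\star^{\pi^t}$ that $x$ is good and of type $z$. Let $\phi_{t,h}(z)$ be the conditional mean of $\mu_{t,h}(x)$ given this event. Pairs with $p_t(z)=0$ are omitted below.

For fixed $(h,z)$, the vectors $\phi_{t,h}(z)$ span a space of dimension at most $d$. Indeed, they all equal the point mass at $s$ when $h=W$, and they lie in the span of the distributions $\mathbb T_{\star,m}(\cdot|s',a)$ when $h>W$.

**Lemma C.3.**

(a) *With $\bar p(z)=\max_tp_t(z)$, we have $\sum_z\bar p(z)\le2d$.*

(b) *For each $k$ there are numbers $\xi_{t,k,h}(z)$, indexed by $t<k$, such that*

$$\langle\phi_{t,h}(z),\mathcal E_{k,z}\rangle\le6\gamma_k(z)+\xi_{t,k,h}(z),\qquad\sum_{t<k}\sum_{h,z}p_t(z)\,\xi_{t,k,h}(z)^2\lesssim AH\beta .$$

**Proof.** (a) On a good history of type $(m,s)$, the posterior of $m$ is at least $1/2$. Since $W\ge2$,

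$$p_t(m,s)\le2\,\mathbb P_\star^{\pi^t}(m^\star=m,\,s_W=s)\le2\rho_m\max_{s',a}\mathbb T_{\star,m}(s|s',a).$$

Each distribution $\mathbb T_{\star,m}(\cdot|s',a)$ is bounded entrywise by the sum of a barycentric spanner of these distributions. That sum has mass at most $d$. Now sum over $s$ and $m$.

(b) Let $\mathsf H_{t,k,h}(x)$ be the Hellinger distance between the continuation laws of $\mathbb P_k$ and $\mathbb P_\star$, given $x$, under $(\pi^t)^{(h)}$. Let $x$ be good and of type $z$. Let $\nu$ be the same continuation policy, except that at step $h$ it plays the action attaining $\mathcal E_{k,z}(s_h)$.

By (1), squared Hellinger distance is a nonnegative linear function of the policy weights $\pi(\tau)$. The weights of $\nu$ are at most $A$ times those of $(\pi^t)^{(h)}$. Hence

$$D_{\rm TV}\big(\mathbb P_k(\cdot|x,\nu),\mathbb P_\star(\cdot|x,\nu)\big)\le\sqrt{2A}\,\mathsf H_{t,k,h}(x).$$

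By (4) and then (14),

$$\langle\mu_{t,h}(x),\mathcal E_{k,z}\rangle\le2D_{\rm TV}\big(\mathbb M_{k,\sigma}(\nu,s),\mathbb M_{\star,m}(\nu,s)\big)\le6\gamma_k(z)+4\Delta_k(x)+4\sqrt A\,\mathsf H_{t,k,h}(x).$$

Define $\xi_{t,k,h}(z)$ as the mean of the last two terms under $\mathbb P_\star^{\pi^t}$, conditional on $x$ being good and of type $z$. This gives the first inequality.

Linearity in the policy weights, (4) and (9) give

$$\sum_{t<k}\mathbb E_\star^{\pi^t}\mathsf H_{t,k,W}^2\le8\beta,\qquad\sum_{t<k}\sum_{h=W}^{H-1}\mathbb E_\star^{\pi^t}\mathsf H_{t,k,h}^2\le8H\beta .$$

Since $\Delta_k^2\le2\mathsf H_{t,k,W}^2$, the second inequality follows from Jensen's inequality. ∎

The bias $6\gamma_k(z)$ in (b) is the same for every earlier policy and has no factor of $A$. This is why it will be amplified only by about $\sqrt d$.

### C.4 Proof of Theorem 4.2

Put $\alpha=u^4/d^2$, $\iota=\log(1+d/\alpha)$ and $\Gamma=w\sqrt{d\iota}\ge1$. Define the total bias

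$$\mathcal B=\sum_{k,z}p_k(z)\min\{1,\Gamma\gamma_k(z)\}.$$

By (13), each good history $x$ of type $z$ satisfies

$$\min\{1,\Gamma\gamma_k(z)\}\le3\Gamma u+\Gamma\Delta_k(x)+\mathbf 1\{e_k(x)>u\}.$$

By (12), $\mathbb P_\star^{\pi^k}(e_k(x)>u)\le c\varepsilon+D_k$. Therefore

$$\mathcal B\le K(3\Gamma u+c\varepsilon)+3\Gamma\sum_kD_k.\tag{15}$$

Call a pair $(k,z)$ *regular* if $\Gamma\gamma_k(z)\le1$. Apply (3) at step $W$ to each term of (11). The first $W$ steps contribute at most $D_k$.

On histories that are not good, or whose type forms an irregular pair with $k$, bound the conditional distance by $1$. On the remaining histories use (14), and bound the distance between the two MDP laws by $\sum_h\langle\mu_{k,h}(x),\mathcal E_{k,z}\rangle$, which follows by repeated use of (3). We obtain

$$K\big(V^\star-V(\hat\pi)\big)\le cK\varepsilon+5\sum_kD_k+3\mathcal B+\mathcal R,\tag{16}$$

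where

$$\mathcal R=\sum_{h=W}^{H-1}\ \sum_{(k,z)\text{ regular}}p_k(z)\,\langle\phi_{k,h}(z),\mathcal E_{k,z}\rangle .$$

Regular pairs satisfy $u\le\gamma_k(z)\le1$. Divide them into $J_0=\lfloor\log_2(1/u)\rfloor+1$ classes, with class $j$ defined by $2^{j-1}u\le\gamma_k(z)<2^ju$. Note that $J_0\lesssim\iota$ and $J_0u\lesssim1$.

For each $(h,z,j)$, apply Lemma A.2 to the episodes $k$ for which $(k,z)$ is in class $j$. By Lemma C.3(b) we may take $\gamma=6\cdot2^ju$, which is at most $12\gamma_k(z)$ for each such $k$.

The first terms in Lemma A.2 sum to at most $12\sqrt2\,\mathcal B$. By Cauchy–Schwarz over $(h,z,j)$ and Lemma C.3, the second terms sum to at most an absolute constant times

$$\sqrt{wJ_0d^2\iota}\,\sqrt{\alpha dwJ_0K^2+wK+KAH\beta}\ \lesssim\ K\Gamma u+d\iota\sqrt{wKAH\beta}.$$

Combining this bound on $\mathcal R$ with (10), (15) and (16) gives

$$V^\star-V(\hat\pi)\lesssim c\varepsilon+\Gamma u+\Gamma\sqrt{\frac{LdAH^2\beta}K\log\frac{LdHK}{A\beta}}+d\iota\sqrt{\frac{wAH\beta}K}.$$

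We have $\iota\lesssim\log(1/c)\log(dw/\varepsilon)$, so $\Gamma u\lesssim c\sqrt{\log(1/c)}\,\varepsilon$. Choose $c$ so that the first two terms contribute at most $\varepsilon/2$. Then choose $C$ so that the assumed lower bound on $K$ makes the last two contribute at most $\varepsilon/2$. ∎

### C.5 Proofs of Corollaries 4.3 and 4.4

Take $d=S$. Since $\beta=\widetilde O(LS^2A)$ and $w\le H$, Theorem 4.2 uses $\widetilde O(L^2S^4A^2H^4/\varepsilon^2)$ episodes. For $p=1/4$, this is within the budget of Definition 2.2 for some absolute degree $\mathsf d_0$.

**Corollary 4.3.** Let $\Xi=\log(L/\varepsilon\delta)$. Then $w\lesssim\Xi/\delta^2$ and

$$\log(1/u)\le\tfrac12\log S+O\big(\sqrt{\log S}+\Xi\big).$$

Choose $\lambda=\min\{\frac12,\sqrt{\Xi/\log S}\}$. Lemma A.1(c) gives $1/\kappa_\lambda(\delta)\le(1+2\lambda)/(2\delta^2)$. So the right side of (2) is at most

$$\frac{\log S+O\big(\sqrt{\Xi\log S}+\Xi\big)}{4\delta^2},$$

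which proves the corollary. ∎

**Corollary 4.4.** Fix $L,\varepsilon,\delta$ and $\lambda$. The right side of (2) does not depend on $A$, and it equals $(1+o(1))\log S/(2\kappa_\lambda(\delta))$ as $S\to\infty$. Letting $\lambda\to0$ and using Lemma A.1(c),

$$\limsup_{S\to\infty}\frac{H_{\mathsf d}}{\log S}\le\frac1{2\kappa(\delta)}\qquad\text{for every }L.$$

Conversely, fix $0<\eta\le\min\{\frac12,1-\delta\}$ and $L\ge C_0(\eta,\mathsf d)$. Apply Theorem 3.1 at $H=\lfloor(1-\eta)\log S/(2\kappa(\delta))\rfloor$. For large $S$, the budget in Definition 2.2 is $S^{\mathsf d}$, and an $\varepsilon$-optimal policy is $\frac12$-optimal. Hence $H_{\mathsf d}>H$, and so

$$\liminf_{S\to\infty}\frac{H_{\mathsf d}}{\log S}\ge\frac{1-\eta}{2\kappa(\delta)}.$$

Let $L\to\infty$ and then $\eta\to0$. ∎
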